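\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{xspace,amsmath,amssymb,amsthm,bm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\name}{\texttt{ConEF}\xspace}
\newcommand{\iname}{\texttt{iConEF}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
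\newcommand{\cO}{\mathcal{O}}
\newcommand{\tn}[1]{{|\kern-0.25ex|\kern-0.25ex|}#1{|\kern-0.25ex|\kern-0.25ex|}}

\title{A short convergence proof for contractive error feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contractive error feedback (\name) saves memory in distributed training by compressing the error vector of error-feedback SGD. Li et al.\ (2023) showed that it attains the rate $\cO(1/\sqrt{NT})$ on smooth nonconvex problems, with $N$ workers and $T$ iterations. We give a one-page proof of this theorem. Once the whole run is measured in a single mean-square norm, one triangle inequality replaces both lemmas of the original argument, along with their free parameters and their recursion. The resulting bound is at least as strong in every term, and for large $T$ it needs no bound on the gradients. The original proof also requires $\delta(1+\sqrt\theta)^2<1$, where $\delta$ and $\theta$ describe the two compressors, although the theorem does not say so. We need only $\delta(1+\theta)<1$, and we show that the conclusion is false for every other pair $(\delta,\theta)$.
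\end{abstract}

\section{Introduction}
Data-parallel training asks $N$ workers to jointly solve
\begin{align}\label{eq.prob}
	\min_{\bx\in\mathbb{R}^d} f(\bx),
\end{align}
where $f$ is smooth, possibly nonconvex, and bounded below by $f^*$. Each worker can sample stochastic gradients of $f$, but has limited \textit{bandwidth} for sending them and limited \textit{memory} for auxiliary vectors. SGD with error feedback (EFSGD) addresses bandwidth: a worker sends a compressed update and stores the remainder for later \citep{seide2014,stich2018,karimireddy2019}. The \name method of \citet{li2023} addresses memory as well, by passing the remainder through a second, unbiased compressor. Their main result, Theorem 1, is that \name keeps the $\cO(1/\sqrt{NT})$ rate of parallel SGD. Our goal is to simplify its proof.

\textbf{Analyses of error feedback.} The usual argument has two stages. One is a descent inequality for a \textit{virtual iterate}, the model minus the stored error \citep{mania2017,stich2018,karimireddy2019}. The other bounds the stored error, typically by deriving a recursion through a weighted Young inequality and unrolling it. \citet{stich2019} refined the second stage into an estimate summed over time, which removes the need for bounded gradients. When the compression error is bounded on every sample path, one can instead unroll a recursion for unsquared norms; see, e.g., \citep{bystrov2026,moayedikia2026}. The compressors in \name are controlled only in mean square.

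\textbf{Analyses with a compressed error vector.} The only earlier proof of the \name theorem that we know of is the one in \citep{li2023}. Its second stage consists of a lemma for the stored error and a lemma for the noise of the error compressor. Together they use three Young inequalities, three auxiliary parameters and a geometric series. The first lemma assumes $\delta(1+\sqrt\theta)^2<1$, with $\delta$ and $\theta$ as in Section \ref{sec:conv}. The same condition appears in the analysis of MicroAdam, a single-node adaptive method with a quantized error vector \citep{modoranu2024}.

\textbf{One norm for the whole run.} We keep the virtual iterate and replace the second stage. Regard all the stochastic gradients of a run as one vector $\bg$ in an $L^2$ space, and likewise the stored errors $\be$ and the compressor inputs $\bp=\eta\bg+\be$. The assumptions on the compressors give $\tn{\be}\le\rho\tn{\bp}$ with $\rho=\sqrt{\delta(1+\theta)}$. Hence
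\begin{align*}
	\tn{\bp}\le\eta\tn{\bg}+\rho\tn{\bp},
\end{align*}
and this bound on $\tn{\bp}$ controls every effect of compression. The reasoning is the small-gain argument of control theory \citep{zames1966}, which \citet{nedic2017} used for decentralized optimization with a different norm. What we add is its application to \name.

This paper makes the following contributions.
\begin{enumerate}
	\item[\textbullet] We prove the \name theorem without auxiliary lemmas, tuned parameters or an unrolled recursion. The proof covers a larger range of $(\delta,\theta)$, with constants that are no worse.
	\item[\textbullet] The same proof removes the bounded gradient assumption for large $T$, and it covers both versions of improved \name by a change in the value of $\theta$.
	\item[\textbullet] We show that the condition $\delta(1+\theta)<1$ cannot be relaxed. The proof therefore applies to every pair $(\delta,\theta)$ for which the theorem is true.
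\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $[\bx]_j$ for coordinate $j$ of $\bx$, and $\bu_j$ for the $j$-th standard basis vector. A bar denotes the mean over workers, as in $\bar\be_t=\frac1N\sum_i\be_t^i$. For an array $\bv=(\bv_t^i)$ of random vectors, let
\begin{align}\label{eq.norm}
	\tn{\bv}:=\bigg(\frac{1}{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\E\|\bv_t^i\|^2\bigg)^{1/2}.
\end{align}
This is the $L^2$ norm over iterations, workers and outcomes, so it obeys the triangle inequality.

Alg.~\ref{alg.conef} restates \name. Worker $i$ draws a stochastic gradient $\bg_t^i$ at $\bx_t$, applies the gradient compressor $\cQ$ to what it sends, and applies the error compressor $\cC$ to what it keeps. EFSGD is the case where $\cC$ is the identity.

\begin{algorithm}[H]
	\caption{\name \citep{li2023}}\label{alg.conef}
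	\begin{algorithmic}[1]
		\State \textbf{Input:} $\bx_0\in\mathbb{R}^d$, step size $\eta>0$, and $\be_0^i=\mathbf{0}$ for all $i$
		\For{$t=0,\dots,T-1$}
			\State each worker forms $\bp_t^i=\eta\bg_t^i+\be_t^i$ and sends $\bD_t^i=\cQ(\bp_t^i)$
			\State each worker stores $\be_{t+1}^i=\cC(\br_t^i)$, where $\br_t^i=\bp_t^i-\bD_t^i$
			\State $\bx_{t+1}=\bx_t-\bar{\bD}_t$
		\EndFor
	\end{algorithmic}
\end{algorithm}

\textbf{How randomness is drawn.} Gradients and compressors use fresh randomness, so their mean and error bounds below hold conditionally on everything computed earlier. Within an iteration, the $N$ gradients are conditionally independent, and so are the $N$ calls to $\cC$. The calls to $\cQ$ may share a seed. \citet{li2023} use this property of $\cC$ implicitly when they drop the cross terms in their Lemma 2. Appendix \ref{apdx.seed} shows that the theorem fails without it.

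\section{Contractive error feedback (\name) via one triangle inequality}
This section states the guarantees and compares them with those of \citep{li2023}.

\subsection{Convergence}\label{sec:conv}
The four assumptions are those of \citep{li2023}.

\begin{assumption}\label{as.1}
	$\|\nabla f(\bx)-\nabla f(\by)\|\le L\|\bx-\by\|$ for all $\bx,\by$.
\end{assumption}
\begin{assumption}\label{as.2}
	Given the past, $\bg_t^i$ has mean $\nabla f(\bx_t)$, and $\|\bg_t^i-\nabla f(\bx_t)\|^2$ has mean at most $\sigma^2$. Moreover, $\E\|\nabla f(\bx_t)\|^2\le G^2$ for all $t$.
\end{assumption}
\begin{assumption}\label{as.3}
	For some $\theta\ge0$ and all $\bx$, $\E\,\cC(\bx)=\bx$ and $\E\|\cC(\bx)-\bx\|^2\le\theta\|\bx\|^2$.
\end{assumption}
\begin{assumption}\label{as.4}
	For some $\delta\in(0,1)$ and all $\bx$, $\E\|\cQ(\bx)-\bx\|^2\le\delta\|\bx\|^2$.
\end{assumption}

Throughout, we abbreviate
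\begin{align*}
	A:=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bx_t)\|^2,\qquad F:=f(\bx_0)-f^*,\qquad \rho:=\sqrt{\delta(1+\theta)}.
\end{align*}

\begin{theorem}\label{thm.main}
	Let Assumptions \ref{as.1}--\ref{as.4} hold with $\rho<1$. For every $\eta>0$ and $T\ge1$, Alg.~\ref{alg.conef} satisfies
	\begin{align}\label{eq.general}
		(1-L\eta)A\le\frac{2F}{\eta T}+\frac{L\eta\sigma^2}{N}+\Big(\rho^2L^2\eta^2+\frac{\delta\theta L\eta}{N}\Big)\frac{\sigma^2+A}{(1-\rho)^2}.
	\end{align}
	In particular, if $T\ge N^3$ and $\eta=\frac{1}{L(\sqrt{T/N}+T^{1/3})}$, then
	\begin{align}\label{eq.rate}
		\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bx_t)\|^2\le\frac{8L\big(f(\bx_0)-f^*\big)+2\sigma^2}{\sqrt{NT}}+\frac{\rho^2+2\delta\theta}{(1-\rho)^2}\cdot\frac{\sigma^2+G^2}{\sqrt{NT}}.
	\end{align}
\end{theorem}
Appendix \ref{apdx.main} contains the complete proof, which uses none of the other appendices.

Inequality \eqref{eq.rate} is Theorem 1 of \citep{li2023} with explicit constants. There, ``$T$ is large'' means $T>N^3$, and the step size chosen in the proof equals ours once $T\ge8$. By \eqref{eq.general}, any fixed multiple of this step size gives the same rate for large $T$. The $\cO(\cdot)$ in their statement hides constants that depend on the margin in $\delta(1+\sqrt\theta)^2<1$, and $(1-\rho)^{-2}$ plays that role here. Appendix \ref{apdx.compare} checks that \eqref{eq.general} implies their explicit bound term by term.

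\textbf{Bounded gradients are not needed.} The constant $G$ is used only to replace $\sigma^2+A$ by $\sigma^2+G^2$ at the very end of the proof. Let $\kappa:=(\rho^2+2\delta\theta)/(1-\rho)^2$. If also $\sqrt{NT}\ge2\kappa$, we may instead move $\kappa A/\sqrt{NT}\le A/2$ to the left side, which gives
\begin{align*}
	A\le\frac{16LF+(4+2\kappa)\sigma^2}{\sqrt{NT}}.
\end{align*}
For EFSGD, guarantees without $G$ are due to \citet{stich2019}.

\subsection{Improved \name (\iname)}
\citet{li2023} also propose storing the remainder $\br_t^i$ in two pieces, both initially zero. The first is $\tilde\be_{t+1}^i=\cC(\br_t^i)$ in \iname-v1, and $\tilde\be_{t+1}^i=\cQ(\br_t^i)$ in \iname-v2. The second is $\bq_{t+1}^i=\cC(\br_t^i-\tilde\be_{t+1}^i)$. Their sum takes the place of $\be_{t+1}^i$ in Alg.~\ref{alg.conef}.

\begin{theorem}\label{thm.improved}
	Theorem \ref{thm.main} holds for \iname-v1 with $\theta$ replaced by $\theta^2$, and for \iname-v2 with $\theta$ replaced by $\delta\theta$. The replacement is made in the bounds and in the definition of $\rho$.
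\end{theorem}
The proof is given in Appendix \ref{apdx.improved}.

This recovers Theorems 2 and 3 of \citep{li2023}. Their proofs use four further lemmas, under the stronger conditions $\delta(1+\theta)^2<1$ and $\delta(1+\sqrt\theta)^2<1$, respectively.

\section{How accurate the error compressor must be}
The statement of Theorem 1 in \citep{li2023} places no joint restriction on $\delta$ and $\theta$. The next result shows that a restriction is unavoidable and that $\rho<1$ is the exact one.

\begin{proposition}\label{prop.sharp}
	Let $\delta\in(0,1)$ and $\delta(1+\theta)\ge1$. There is a convex instance satisfying Assumptions \ref{as.1}--\ref{as.4}, with $N=L=\sigma=1$, $G^2=2$ and $F=\frac12$, on which Alg.~\ref{alg.conef} behaves as follows for every $T\ge2$: i) the step size $\eta=1/(\sqrt T+T^{1/3})$ gives $A\ge\delta/32$; and ii) every step size $\eta\in(0,1]$ gives $A\ge\delta T^{-1/3}/8$.
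\end{proposition}
The construction is given in Appendix \ref{apdx.sharp}.

Thus, for $\rho\ge1$, the prescribed step size need not give convergence at all, and no smaller one restores the rate $T^{-1/2}$. This is a worst-case statement about the maps allowed by Assumptions \ref{as.3} and \ref{as.4}. Particular compressors may do better.

\section{Conclusion and future work}
In the norm \eqref{eq.norm}, \name is a feedback loop with gain at most $\sqrt{\delta(1+\theta)}$. When this number is below one, a triangle inequality and the usual descent step prove the convergence theorem. Otherwise the theorem fails. We have not optimized the dependence on $1-\rho$. Explaining the behavior of specific compressors, such as count sketch, beyond the threshold would require assumptions that use their structure.

\newpage
\appendix
\begin{center}
{\LARGE\bf Appendix}
\end{center}

\section{Proof of Theorem \ref{thm.main}}\label{apdx.main}
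\begin{proof}
	All vectors below have finite second moments, by induction on $t$, since $\nabla f$ grows at most linearly.

	\textbf{The triangle inequality.} Let $\bzeta_t^i:=\be_{t+1}^i-\br_t^i$ be the noise added by $\cC$. It has mean zero given $\br_t^i$, so Assumptions \ref{as.3} and \ref{as.4} give
	\begin{align*}
		\E\|\bzeta_t^i\|^2\le\theta\,\E\|\br_t^i\|^2\le\delta\theta\,\E\|\bp_t^i\|^2,\qquad
		\E\|\be_{t+1}^i\|^2=\E\|\br_t^i\|^2+\E\|\bzeta_t^i\|^2\le\rho^2\,\E\|\bp_t^i\|^2.
	\end{align*}
	Averaging over $t$ and $i$, and using $\be_0^i=\mathbf{0}$, we get
	\begin{align}\label{eq.gain}
		\tn{\bzeta}^2\le\delta\theta\tn{\bp}^2,\qquad\tn{\be}\le\rho\tn{\bp}.
	\end{align}
	Since $\bp=\eta\bg+\be$, it follows that $\tn{\bp}\le\eta\tn{\bg}+\rho\tn{\bp}$. Also $\tn{\bg}^2\le\sigma^2+A$ by Assumption \ref{as.2}. Therefore
	\begin{align}\label{eq.p}
		\tn{\bp}^2\le\frac{\eta^2(\sigma^2+A)}{(1-\rho)^2}.
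	\end{align}

	\textbf{Descent.} Let $\bz_t:=\bx_t-\bar\be_t$. Averaging the identity $\bD_t^i+\be_{t+1}^i=\eta\bg_t^i+\be_t^i+\bzeta_t^i$ over $i$ gives
	\begin{align*}
		\bz_{t+1}=\bz_t-\eta\nabla f(\bx_t)-\bw_t,\qquad
		\bw_t:=\frac1N\sum_{i=1}^N\eta\big(\bg_t^i-\nabla f(\bx_t)\big)+\frac1N\sum_{i=1}^N\bzeta_t^i.
	\end{align*}
	Each of the $2N$ summands of $\bw_t$ has mean zero given the earlier iterations and the summands written before it. They are thus orthogonal in $L^2$, and $\frac1T\sum_t\E\|\bw_t\|^2\le(\eta^2\sigma^2+\tn{\bzeta}^2)/N$. Moreover,
	\begin{align*}
		\E\big[f(\bz_{t+1})-f(\bz_t)\big]
		&\stackrel{(a)}{\le}-\eta\,\E\langle\nabla f(\bz_t),\nabla f(\bx_t)\rangle+\frac{L\eta^2}{2}\E\|\nabla f(\bx_t)\|^2+\frac L2\E\|\bw_t\|^2\\
		&\stackrel{(b)}{\le}-\frac\eta2(1-L\eta)\,\E\|\nabla f(\bx_t)\|^2+\frac{\eta L^2}{2}\E\|\bar\be_t\|^2+\frac L2\E\|\bw_t\|^2.
	\end{align*}
	Here (a) is the smoothness bound $f(\bz+\bv)\le f(\bz)+\langle\nabla f(\bz),\bv\rangle+\frac L2\|\bv\|^2$, in which the terms linear in $\bw_t$ have mean zero. Step (b) uses $2\langle\mathbf{a},\mathbf{b}\rangle\ge\|\mathbf{b}\|^2-\|\mathbf{a}-\mathbf{b}\|^2$ and $\|\nabla f(\bz_t)-\nabla f(\bx_t)\|\le L\|\bar\be_t\|$.

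	Sum over $t$ and multiply by $2/(\eta T)$. As $\bz_0=\bx_0$, $f(\bz_T)\ge f^*$ and $\|\bar\be_t\|^2\le\frac1N\sum_i\|\be_t^i\|^2$, we obtain
	\begin{align*}
		(1-L\eta)A\le\frac{2F}{\eta T}+\frac{L\eta\sigma^2}{N}+L^2\tn{\be}^2+\frac{L}{\eta N}\tn{\bzeta}^2.
	\end{align*}
	Substituting \eqref{eq.gain} and \eqref{eq.p} proves \eqref{eq.general}.

	\textbf{The step size.} If $T\ge N^3$, then $N\le T^{1/3}\le\sqrt{T/N}$. The stated $\eta$ then has $L\eta\le\frac1{2N}$, and
	\begin{align*}
		1-L\eta\ge\frac12,\qquad\frac1{\eta T}\le\frac{2L}{\sqrt{NT}},\qquad 2L^2\eta^2\le\frac{L\eta}{N}\le\frac1{\sqrt{NT}}.
	\end{align*}
	Inserting these into \eqref{eq.general}, and using $A\le G^2$ on the right side, gives \eqref{eq.rate}.
\end{proof}

\section{Proof of Theorem \ref{thm.improved}}\label{apdx.improved}
As in \citep{li2023}, we treat the two pieces as the output of one compressor. The variance computation is that of the induced compressor of \citet[Theorem 3]{horvath2021}.
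\begin{proof}
	Put $\be_t^i:=\tilde\be_t^i+\bq_t^i$. Then $\bzeta_t^i=\be_{t+1}^i-\br_t^i$ is the error made by $\cC$ on the input $\br_t^i-\tilde\be_{t+1}^i$. Given everything computed before these final calls to $\cC$, the vectors $\bzeta_t^1,\dots,\bzeta_t^N$ are independent with mean zero. In addition,
	\begin{align*}
		\E\|\bzeta_t^i\|^2\le\theta\,\E\|\br_t^i-\tilde\be_{t+1}^i\|^2\le
		\begin{cases}
			\theta^2\,\E\|\br_t^i\|^2 & \text{for \iname-v1},\\
			\delta\theta\,\E\|\br_t^i\|^2 & \text{for \iname-v2}.
		\end{cases}
	\end{align*}
	Appendix \ref{apdx.main} uses no other property of the error compressor.
\end{proof}

\section{Proof of Proposition \ref{prop.sharp}}\label{apdx.sharp}
\begin{proof}
	Define $h$ by $h(0)=0$ and $h'(s)=\max\{-1,\min\{s,1\}\}$. On $\mathbb{R}^4$, take $f(\bx)=h([\bx]_1)+h([\bx]_4)$, $\bx_0=\bu_4$, and
	\begin{align*}
		\bg_t=\nabla f(\bx_t)\pm\bu_3,\qquad
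		\cQ(\bp)=\bp\pm\sqrt\delta\,\|\bp\|\bu_1,\qquad
		\cC(\br)=\br\pm\sqrt{1/\delta-1}\,\|\br\|\bu_2,
	\end{align*}
	where all signs are independent and uniform. Since $1/\delta-1\le\theta$, Assumptions \ref{as.1}--\ref{as.4} hold with the stated constants. The stored error is
	\begin{align*}
		\be_{t+1}=\|\bp_t\|\big(\pm\sqrt\delta\,\bu_1\pm\sqrt{1-\delta}\,\bu_2\big),\qquad\text{so that}\qquad\|\be_{t+1}\|=\|\bp_t\|.
	\end{align*}
	The fourth coordinate follows exact gradient descent, so $[\bx_t]_4=(1-\eta)^t$. For the first coordinate, set $b_t:=[\be_t]_1$ and $a_t:=[\bx_t]_1-b_t$. Then $|b_t|=\sqrt\delta\|\be_t\|$. Because $\cC$ leaves this coordinate unchanged, $a_{t+1}=a_t-\eta h'(a_t+b_t)$.

	We claim that $|a_t|\le|b_t|$ and $\|\be_t\|^2\ge\eta^2t$ on every sample path. Both hold at $t=0$. If they hold at $t$, then $b_th'(a_t+b_t)\ge0$, and hence
	\begin{align*}
		\|\be_{t+1}\|^2=\|\be_t\|^2+2\eta\,b_th'(a_t+b_t)+\eta^2\|\bg_t\|^2\ge\|\be_t\|^2+\eta^2.
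	\end{align*}
	Also, $h'(a_t+b_t)=\alpha(a_t+b_t)$ for some $\alpha\in(0,1]$. As $\eta\le1$, the number $a_{t+1}=(1-\eta\alpha)a_t-\eta\alpha b_t$ is a convex combination of $a_t$ and $-b_t$. Thus $|a_{t+1}|\le|b_t|\le|b_{t+1}|$, and the claim follows.

	For $t\ge1$, the sign of $b_t$ is drawn after $a_t$ and $|b_t|$ are determined. With probability at least $\frac12$ we therefore have $|a_t+b_t|\ge|b_t|\ge\eta\sqrt{\delta t}$. Consequently, for all $t\ge0$,
	\begin{align}\label{eq.lower}
		\E\|\nabla f(\bx_t)\|^2\ge\tfrac12\min\{1,\delta\eta^2t\}+(1-\eta)^{2t}.
	\end{align}
	If $\eta\ge\eta_0$ for some $\eta_0\in(0,T^{-1/2}]$, averaging the first term of \eqref{eq.lower} gives $A\ge\delta\eta_0^2(T-1)/4\ge\delta\eta_0^2T/8$. Taking $\eta_0=1/(2\sqrt T)$ proves i). Taking $\eta_0=T^{-2/3}$ proves ii) when $\eta\ge T^{-2/3}$.

	Finally, let $\eta<T^{-2/3}$. The second term of \eqref{eq.lower} is at least $1-2\eta t\ge\frac12$ for $0\le t\le T^{2/3}/4$. There are at least $T^{2/3}/4$ such integers, all below $T$, so $A\ge T^{-1/3}/8$.
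\end{proof}

\section{Additional details}

\subsection{Comparison with the constants of Li et al.}\label{apdx.compare}
Lemma 1 of \citep{li2023} assumes $\delta(1+\sqrt\theta)^2=c/(1+\lambda)$ for some $c\in(0,1)$ and $\lambda>0$. With $K:=\frac{c}{(1-c)\lambda}$, the proof of their Theorem 1 reaches
\begin{align}\label{eq.old}
	(1-2L\eta)A\le\frac{2F}{\eta T}+\frac{2L\eta\sigma^2}{N}+\Big(KL^2\eta^2+4(1+K)\frac{\delta\theta L\eta}{N}\Big)(\sigma^2+G^2),
\end{align}
and then treats $c$ and $\lambda$ as constants. Their hypothesis implies $\rho^2\le c/(1+\lambda)<1$, so Theorem \ref{thm.main} applies. The number $u:=\rho/(1-\rho)$ satisfies
\begin{align*}
	u^2=\rho^2(1+u)^2\le\rho^2(1+\lambda)\Big(\frac1\lambda+u^2\Big)\le\frac c\lambda+cu^2.
\end{align*}
Hence $\rho^2/(1-\rho)^2\le K$ and $(1-\rho)^{-2}=(1+u)^2\le2(1+K)$. Together with $A\le G^2$, this shows that each term on the right of \eqref{eq.general} is at most its counterpart in \eqref{eq.old}. The left side of \eqref{eq.general} is at least that of \eqref{eq.old}.

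\subsection{A shared seed in the error compressor can destroy linear speedup}\label{apdx.seed}
Fix $\delta\in(0,1)$ and $\theta>0$. On $\mathbb{R}^3$, let $f(\bx)=\frac12[\bx]_1^2$, $\bx_0=\mathbf{0}$, and $\bg_t^i=\nabla f(\bx_t)\pm\bu_3$ with independent uniform signs. Take
\begin{align*}
	\cQ(\bp)=\bp-\sqrt\delta\,|[\bp]_3|\,\bu_2,\qquad\cC(\br)=\br+s_t\sqrt\theta\,\|\br\|\bu_1,
\end{align*}
where the uniform sign $s_t$ is fresh in each iteration but common to all workers. Then $\br_t^i=\eta\sqrt\delta\,\bu_2$ and $[\be_{t+1}^i]_1=s_t\eta\sqrt{\delta\theta}$. So $[\bx_1]_1=0$, and for $t\ge1$ and $\eta\in(0,1)$,
\begin{align*}
	[\bx_{t+1}]_1=(1-\eta)[\bx_t]_1-s_{t-1}\eta\sqrt{\delta\theta},\qquad
	\E\|\nabla f(\bx_t)\|^2=\frac{\delta\theta\eta}{2-\eta}\Big(1-(1-\eta)^{2(t-1)}\Big).
\end{align*}
Assumptions \ref{as.1}--\ref{as.4} hold with $L=\sigma=1$ and $G^2=\delta\theta$, and $F=0$. With the step size of Theorem \ref{thm.main}, however, $\sqrt{NT}\,A\to\delta\theta N/2$ as $T\to\infty$. No bound $\cO(1/\sqrt{NT})$ can then hold uniformly in $N$.

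\end{document}
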